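\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cb}{\bar{\mathcal{C}}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Short Invariance Proof for Reciprocal-Compensated Disturbance
Rejection Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reciprocal-compensated disturbance rejection control barrier function
(rDRCBF) of Wang, Xiao and Zhang enforces a constraint of any relative degree
under matched or unmatched disturbances whose bound is unknown. Its safety
theorem was proved by estimating the derivative of every function in a chain
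and passing a comparison argument down that chain. This paper gives a proof in
which only the last function is differentiated. The reason is that the
reciprocal terms keep the closure of the certified set away from the zeros of
all the other functions, whatever the dynamics are. Under the smoothness and
relative degree conditions used in the original proof, invariance follows on
the whole interval of existence of the solution, for every order and every
bounded measurable disturbance. An example shows that the relative degree
condition cannot be omitted.
\end{abstract}

%======================
\section{Introduction}
%======================
Keeping the state of a control system in a prescribed set is a basic
requirement in applications such as cruise control and collision avoidance. A
control barrier function (CBF) reduces this requirement to an inequality that
is affine in the input \cite{ames}. When the input acts on the constraint only
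after several differentiations, one builds a chain of functions and certifies
the set on which all of them are nonnegative \cite{nguyen,xiao}. The usual
invariance proof descends this chain, deducing the sign of each function from
a differential inequality that involves the next one.

Disturbances complicate the descent, since an unmatched disturbance may enter
at every level. If its bound is known, the worst case can be compensated
\cite{jankovic}, also at high relative degree \cite{kim}. Another option is to
accept a safe set that grows with the disturbance \cite{cohen}. Strict safety
without a known bound can be obtained from a term that diverges at the
boundary \cite{rrcbf,learning}. In \cite{rrcbf}, such a term is placed at the
last level of the chain to reject matched disturbances, and the other levels
are treated by descent.

Wang, Xiao and Zhang \cite{wxz} cover unmatched, non-differentiable
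disturbances by placing a reciprocal term at every level. Their main theorem
\cite[Theorem 2]{wxz} states that the resulting reciprocal-compensated
disturbance rejection CBF (rDRCBF) certifies a forward invariant set. The proof
applies Young's inequality at each level, bounds weighted sums of the resulting
errors near each zero level set, and then uses the comparison lemma repeatedly.
A related construction in the later work \cite{shangguan} is also justified
level by level. We know of no shorter published proof of the theorem.

This paper shows that the descent is unnecessary for rDRCBFs. The
contributions are the following.
\begin{enumerate}
\item We show that only the last function of the chain can vanish on the
boundary of the certified set (Lemma~\ref{lm:closure}). This is a statement
about continuous functions and involves no trajectory.
\item We deduce \cite[Theorem 2]{wxz} from one scalar differential inequality
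(Theorem~\ref{thm:main}). We use the same smoothness and relative degree
conditions as the original proof (Assumption~\ref{as:standing}), and the
conclusion holds as long as the solution exists. Neither the relative degree
condition nor the restriction to the interval of existence can be removed.
\end{enumerate}
The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:young} is a
complement that it does not use. There we recall the estimate of \cite{wxz} and
record what it yields for squared compensation terms: an explicit safety
margin, and the companion theorem for a known disturbance bound.

The scalar step of our proof is the relative degree one argument of
\cite[Lemma 1 and Theorem 2]{rrcbf}, in which a reciprocal term dominates a
perturbation that is bounded on a compact set. Enforcing a high-order
constraint through a single barrier is the aim of the designs in
\cite{backstepping,rectified}. Singular recursions on nested domains are
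familiar from funnel control \cite{funnel}, whose relation to CBFs is studied
in \cite{lanza}. What we add is the observation that the construction of
\cite{wxz}, left unchanged, already reduces to a single barrier.

\emph{\textbf{Notations:}} We write $\N_{i:j}=\{i,\dots,j\}$, which is empty if
$j<i$. The closure of $S\subset\R^n$ is $\cl S$, and $\|\cdot\|$ is the
Euclidean norm. For a vector or matrix field $F$, the Lie derivative of $\psi$
is $L_F\psi=(\partial\psi/\partial x)F$. The tildes in the symbols of
\cite{wxz} are dropped.

%======================
\section{Preliminaries and Problem Formulation}
%======================
\subsection{Reciprocal-compensated DRCBF}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+h(x)d,
\end{equation}
with state $x\in\R^n$, input $u\in\R^p$ and locally Lipschitz $f,g,h$. The
disturbance $d(t)\in\R^q$ is measurable, and $\|d(t)\|\le\D$ for an unknown
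constant $\D$. A solution is a locally absolutely continuous function that
satisfies \eqref{eq:sys} almost everywhere (a.e.). Safety means $b(x)\ge0$ for
a given $b:\R^n\to\R$.

Fix an order $m\ge1$ and positive constants $p_i,k_i,r_{i-1}$ for
$i\in\N_{1:m}$. Define $c^i_j$ by
\begin{equation}\label{eq:poly}
\prod_{l=1}^{i}(s+p_l)=\sum_{j=0}^{i}c^i_js^j,\qquad i\in\N_{0:m},
\end{equation}
so that $c^i_i=1$. Let $B:(0,\infty)\to[0,\infty)$ be continuous with
\begin{equation}\label{eq:B}
B(s)\to\infty\quad\text{as }s\to0^+.
\end{equation}
The reciprocal-like functions of \cite{wxz}, such as $B(s)=1/s$, all have this
property.

Since $B$ accepts only positive arguments, each function of the chain has its
own domain. Start from $\Omega_0=\R^n$ and $\psi_0=b$. For $i\in\N_{0:m-1}$,
define on $\Omega_i$
\begin{equation}\label{eq:phi}
\phi_i=\sum_{j=0}^{i}c^i_j\psi_j,\qquad
\pi_{i+1}=L_f\psi_i-\frac{\|L_h\psi_i\|^{\nu}}{4k_{i+1}},
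\end{equation}
and let
\[
\Omega_{i+1}=\{x\in\Omega_i:\phi_i(x)>0\}.
\]
On $\Omega_{i+1}$ put $\Gamma_i=r_iB(\phi_i)$ and, if $i\le m-2$,
\begin{equation}\label{eq:psi}
\psi_{i+1}=\pi_{i+1}-k_{i+1}\Gamma_i .
\end{equation}
The definition printed in \cite{wxz} has the exponent $\nu=1$, while the
estimates there use $\nu=2$. We allow both.

The certified set is $\Cb=\Omega_m$, the set on which
$\phi_0,\dots,\phi_{m-1}$ are all positive. (The bar follows \cite{wxz} and
does not denote a closure.) With $\beta_u=L_g\psi_{m-1}$, the rDRCBF condition
on the input is
\begin{equation}\label{eq:cond}
\pi_m+\beta_uu+\sum_{j=0}^{m-1}c^m_j\psi_j\ge k_m\Gamma_{m-1}.
\end{equation}
In \cite{wxz}, $b$ is called an rDRCBF if it is a high-order CBF for the
undisturbed plant, $x(0)\in\Cb$, and \eqref{eq:cond} is feasible throughout
$\Cb$.

\subsection{Problem Formulation}
\begin{assumption}\label{as:standing}
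(i) For $i\in\N_{0:m-1}$, $\psi_i$ is continuously differentiable on
$\Omega_i$. (ii) For $i\in\N_{0:m-2}$, $L_g\psi_i=0$.
\end{assumption}

\begin{remark}
These are the forms in which \cite{wxz} uses sufficient differentiability and
input relative degree $m$. Part (i) makes each $\Omega_i$ open. For $\nu=2$, it
holds whenever $b$ is $C^m$ and $f,h,B$ are $C^{m-1}$. Part (ii) says that the
input first appears in the derivative of $\psi_{m-1}$. It is not listed
separately in \cite[Theorem 2]{wxz}, but it is used in \cite[eq.~(31)]{wxz},
where the lower derivatives carry no input term. Example~2 shows that the
theorem fails without it.
\end{remark}

\begin{problem}\label{pb}
Under Assumption~\ref{as:standing}, show that no solution of \eqref{eq:sys}
can leave $\Cb$ while its input obeys \eqref{eq:cond}.
\end{problem}

%======================
\section{Invariance from a Single Barrier}\label{sec:main}
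%======================
\subsection{Motivating Example}\label{sec:acc}
The adaptive cruise control (ACC) model of \cite{wxz} has the form
\[
\dot D=v_l-v_f+d_u,\qquad \dot v_f=\frac{u-F_r(v_f)}{M}+d_m .
\]
Here $D$ is the gap to a leader of constant speed $v_l$, and $v_f$, $M$, $F_r$
are the speed, mass and drag of the follower. For $b=D-D_{\min}$ and
$B(s)=1/s$, we have $m=2$, and $\Cb$ is given by
\[
b>0,\qquad v_f<v_l-\frac{1}{4k_1}+p_1b-\frac{k_1r_0}{b}.
\]
The speed limit on the right tends to $-\infty$ as $b\to0^+$. Thus the line
$b=0$ is only an asymptote of $\Cb$, and the boundary of $\Cb$ is the single
curve $\phi_1=0$. A trajectory that does not meet this curve cannot reach
$b=0$, so there is no need to estimate $\dot b$. The same happens at every
order.

\subsection{Proof of Invariance}\label{sec:proof}
For $i\in\N_{0:m-1}$, abbreviate
\[
a_i=k_{i+1}r_i>0,\qquad w_i=\pi_{i+1}+\sum_{j=0}^{i}c^{i+1}_j\psi_j .
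\]
By Assumption~\ref{as:standing}(i), $w_i$ is continuous on all of $\Omega_i$,
including the points where $\phi_i=0$. Equations \eqref{eq:phi} and
\eqref{eq:psi} give
\begin{equation}\label{eq:rec}
\phi_{i+1}=w_i-a_iB(\phi_i),\qquad i\in\N_{0:m-2}.
\end{equation}
By Assumption~\ref{as:standing}(ii), $L_g\phi_{m-1}=\beta_u$, so
\eqref{eq:cond} reads
\begin{equation}\label{eq:cond2}
L_g\phi_{m-1}\,u\ge a_{m-1}B(\phi_{m-1})-w_{m-1}.
\end{equation}

The following lemma disposes of all levels but the last.

\begin{lemma}\label{lm:closure}
Under Assumption~\ref{as:standing}(i), $\cl\Cb\subset\Omega_{m-1}$.
\end{lemma}

\begin{proof}
Let $\xi\in\cl\Cb$. Certainly $\xi\in\Omega_0$. Suppose that $\xi\in\Omega_i$
with $i\le m-2$. By \eqref{eq:rec}, $a_iB(\phi_i)<w_i$ on $\Cb$. As $x\to\xi$
within $\Cb$, the right side stays bounded, so by \eqref{eq:B} the positive
numbers $\phi_i(x)$ cannot tend to zero. Hence $\phi_i(\xi)>0$, that is,
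$\xi\in\Omega_{i+1}$.
\end{proof}

We can now solve Problem~\ref{pb}.

\begin{thm}[{cf.\ \cite[Theorem 2]{wxz}}]\label{thm:main}
Let Assumption~\ref{as:standing} hold. Let $x:[0,T)\to\R^n$, $0<T\le\infty$, be
a solution of \eqref{eq:sys} with $x(0)\in\Cb$, whose input satisfies
\eqref{eq:cond} for almost every $t$ with $x(t)\in\Cb$. Then $x(t)\in\Cb$, and
in particular $b(x(t))>0$, for all $t\in[0,T)$. If, in addition, $x$ is
bounded, then it stays in a compact subset of $\Cb$.
\end{thm}

\begin{proof}
Take any $\tau\in(0,T]$ such that $x([0,\tau))$ is a bounded subset of $\Cb$,
and let $K$ be its closure. We claim that $K\subset\Cb$.

By Lemma~\ref{lm:closure}, $K$ is a compact subset of $\Omega_{m-1}$, so
\[
\mu=\max_K\big(|L_f\phi_{m-1}|+\D\|L_h\phi_{m-1}\|+|w_{m-1}|\big)
\]
is finite. By \eqref{eq:sys} and \eqref{eq:cond2}, the positive function
$y(t)=\phi_{m-1}(x(t))$ satisfies
\begin{equation}\label{eq:scalar}
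\dot y\ge a_{m-1}B(y)-\mu\quad\text{a.e.\ on }[0,\tau).
\end{equation}
By \eqref{eq:B}, there is $\varepsilon\in(0,y(0)]$ such that the right side is
nonnegative whenever $y\le\varepsilon$. Then $y\ge\varepsilon$ on $[0,\tau)$.
Indeed, if $y(t_1)<\varepsilon$ and $t_0$ is the last earlier time with
$y(t_0)=\varepsilon$, then $\dot y\ge0$ a.e.\ on $[t_0,t_1]$, which
contradicts $y(t_1)<y(t_0)$. By continuity, $\phi_{m-1}\ge\varepsilon$ on $K$,
and the claim follows.

Since $\Cb$ is open, a solution that leaves it has a first time
$\tau\in(0,T)$ with $x(\tau)\notin\Cb$. But $x$ is continuous, hence bounded,
on $[0,\tau]$, so the claim gives $x(\tau)\in K\subset\Cb$. Thus $x$ never
leaves $\Cb$. The last assertion is the claim with $\tau=T$.
\end{proof}

\subsection{Scope of the Result}
\begin{remark}
(\textbf{Comparison with the original proof}) The proof in \cite{wxz} uses $m$
differential inequalities, a boundary estimate for each pair of levels
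$l\le i$, and a descent from level $m$ to level $l$. The proof above uses
Lemma~\ref{lm:closure} and the single inequality \eqref{eq:scalar}. It needs
neither Young's inequality nor the comparison lemma, and no property of the
$c^i_j$ other than $c^i_i=1$. The functions $w_i$ enter only through their
continuity, which is why both values of $\nu$ are covered.
\end{remark}

\begin{remark}\label{rm:lip}
(\textbf{Regularity of the controller}) The theorem in \cite{wxz} is stated for
Lipschitz controllers. Theorem~\ref{thm:main} contains this case, since it
applies to every solution and asks for no continuity of $u$. For a state
feedback obeying \eqref{eq:cond} on $\Cb$, the Lipschitz property has to be
understood locally on $\Cb$. Indeed, Lemma~\ref{lm:closure} and
\eqref{eq:cond2} force $\|u(x)\|\to\infty$ as $x$ tends to any boundary point
of $\Cb$.
\end{remark}

\begin{remark}
(\textbf{Interval of existence}) The conclusion ``for all $t\ge0$'' in
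\cite{wxz} presupposes a solution defined for all $t\ge0$, and is the case
$T=\infty$ of Theorem~\ref{thm:main}. The hypotheses do not imply global
existence, since they are unaffected by appending an uncoupled state
$\dot z=z^2$. For a feedback that is locally Lipschitz on $\Cb$, unbounded
growth of the state is the only obstruction. A bounded maximal solution stays
in a compact subset of $\Cb$ by Theorem~\ref{thm:main}, and is therefore
global.
\end{remark}

%======================
\section{Safety Margin and Knowledge-based DRCBF}\label{sec:young}
%======================
The constant $\mu$ above depends on the trajectory. Young's inequality is not
needed for invariance, but it removes this dependence. In this section
$\nu=2$.

\subsection{The Level-wise Estimate}
We treat at the same time the knowledge-based DRCBF (kDRCBF) of \cite{wxz},
which is obtained by taking $\Gamma_i=\D^2$ in \eqref{eq:psi} and
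\eqref{eq:cond}. Its functions are defined on $\R^n$, and
Assumption~\ref{as:standing} is then understood on $\R^n$. In both cases set
\[
\psi_m=\pi_m-k_m\Gamma_{m-1}+\beta_uu,\qquad
\phi_m=\sum_{j=0}^mc^m_j\psi_j,
\]
so that \eqref{eq:cond} is $\phi_m\ge0$. The next lemma condenses the
computation in \cite{wxz}.

\begin{lemma}\label{lm:young}
Let $\nu=2$ and let Assumption~\ref{as:standing} hold. Along any solution of
\eqref{eq:sys}, contained in $\Cb$ in the case of an rDRCBF,
\begin{equation}\label{eq:level}
\dot\phi_i+p_{i+1}\phi_i\ge\phi_{i+1}
+\sum_{j=0}^ic^i_jk_{j+1}(\Gamma_j-\D^2)
\end{equation}
holds a.e.\ for every $i\in\N_{0:m-1}$.
\end{lemma}

\begin{proof}
Young's inequality gives
$L_h\psi_j\,d\ge-\|L_h\psi_j\|^2/(4k_{j+1})-k_{j+1}\D^2$. Hence
\[
\dot\psi_j\ge\psi_{j+1}+k_{j+1}(\Gamma_j-\D^2),\qquad j\in\N_{0:m-1}.
\]
Multiply by $c^i_j>0$ and sum over $j\le i$. Multiplying \eqref{eq:poly} by
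$s+p_{i+1}$ and comparing coefficients shows that
$\sum_{j=0}^ic^i_j\psi_{j+1}=\phi_{i+1}-p_{i+1}\phi_i$, which gives
\eqref{eq:level}.
\end{proof}

\subsection{Two Consequences}
\begin{thm}\label{thm:margin}
In the setting of Theorem~\ref{thm:main}, let $\nu=2$ and $i\in\N_{0:m-1}$.
Put $\kappa_i=\D^2\sum_{j=0}^ic^i_jk_{j+1}$, and choose $\varepsilon_i>0$ such
that $a_iB(s)\ge p_{i+1}s+\kappa_i$ for $0<s\le\varepsilon_i$. Then
\[
\phi_i(x(t))\ge\min\{\phi_i(x(0)),\varepsilon_i\},\qquad t\in[0,T).
\]
For $B(s)=1/s$, one may take
\begin{equation}\label{eq:eps}
\varepsilon_i=\frac{2a_i}{\kappa_i+\sqrt{\kappa_i^2+4a_ip_{i+1}}}.
\end{equation}
\end{thm}

\begin{proof}
Such an $\varepsilon_i$ exists by \eqref{eq:B}. By Theorem~\ref{thm:main}, the
solution stays in $\Cb$, so $\phi_{i+1}\ge0$ a.e.\ and all $\Gamma_j\ge0$. Thus
\eqref{eq:level} gives $\dot\phi_i\ge a_iB(\phi_i)-p_{i+1}\phi_i-\kappa_i$,
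which is nonnegative when $\phi_i\le\varepsilon_i$. The argument following
\eqref{eq:scalar} yields the bound. Finally, \eqref{eq:eps} is the positive
root of $p_{i+1}s^2+\kappa_is=a_i$.
\end{proof}

For completeness we include the companion result \cite[Theorem 1]{wxz}. A
kDRCBF has no reciprocal term, so Lemma~\ref{lm:closure} does not apply, and
the proof below is the original one in brief.

\begin{thm}\label{thm:known}
Let $\nu=2$, let every $\Gamma_i$ equal $\D^2$, and let
Assumption~\ref{as:standing} hold on $\R^n$. Suppose that a solution of
\eqref{eq:sys} on $[0,T)$ satisfies \eqref{eq:cond} a.e., and that
$\phi_i(x(0))\ge0$ for all $i\in\N_{0:m-1}$. Then $\phi_i(x(t))\ge0$ for all
these $i$ and all $t\in[0,T)$.
\end{thm}

\begin{proof}
The sum in \eqref{eq:level} vanishes. So if $\phi_{i+1}\ge0$ a.e., then
$e^{p_{i+1}t}\phi_i(x(t))$ is nondecreasing, hence nonnegative. Apply this for
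$i=m-1,\dots,0$.
\end{proof}

%======================
\section{Analytical Examples}
%======================
The first example evaluates the safety margin, and the second concerns
Assumption~\ref{as:standing}(ii). Both use $\nu=2$ and $B(s)=1/s$.

\textbf{Example 1:} Take the ACC model of Section~\ref{sec:acc} with the data
of \cite{wxz}, in SI units: $k_1=0.1$, $r_0=1$, $p_1=5$, $v_l=20$,
$D_{\min}=10$, $D(0)=100$ and $v_f(0)=13.89$. Then $x(0)\in\Cb$. If
$|d_u|\le3.5$ and $|d_m|\le3$, we may take $\D^2=21.25$, so $a_0=0.1$ and
$\kappa_0=2.125$. Formula \eqref{eq:eps} gives $\varepsilon_0>0.04$. Hence
every input obeying \eqref{eq:cond} keeps the gap above $10.04$\,m as long as
the solution exists.

\textbf{Example 2:} We show that Assumption~\ref{as:standing}(ii) cannot be
replaced by a count of the derivatives of $b$. Let $b=x_1$ and
\begin{align*}
\dot x_1&=x_2+z_1d, & \dot x_2&=x_3+z_2d, & \dot x_3&=x_4,\\
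\dot x_4&=u_1, & \dot z_1&=-z_2, & \dot z_2&=u_2 ,
\end{align*}
and write $x$ for the full state. For smooth $d$, we have
$\ddot b=x_3+z_1\dot d$ and $b^{(3)}=x_4-z_2\dot d+z_1\ddot d$. So the input
first appears in $b^{(4)}$, with or without the disturbance. Take $m=4$ and all
$p_i,k_i,r_i$ equal to one. Then
\begin{align*}
\psi_1&=x_2-\frac{z_1^2}{4}-\frac1{x_1},\\
\psi_2&=x_3+\frac{z_1z_2}{2}+\frac{x_2}{x_1^2}
-\frac14\Big(z_2+\frac{z_1}{x_1^2}\Big)^2-\frac1{\phi_1}.
\end{align*}
For $i\le3$, both $\psi_i-x_{i+1}$ and $\phi_i-x_{i+1}$ depend only on
$x_1,\dots,x_i,z_1,z_2$. In particular, the first entry of $\beta_u$ is $1$.
The smooth feedback $u^0=(1/\phi_3-w_3,\,0)^\top$ therefore satisfies
\eqref{eq:cond} on $\Cb$, and $b$ is an rDRCBF.

By the same triangular structure, there is a point $\xi$ with
$(z_1,z_2)=(0,1)$, $\phi_0=\phi_1=\phi_2=1$ and $\phi_3=0$. At $\xi$,
\[
L_g\phi_3-\beta_u=3L_g\psi_2=(0,-3/2),
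\]
so $\beta_u$ and $L_g\phi_3$ are linearly independent there. Choose $v\in\R^2$
with $\beta_u(\xi)v=2$ and $L_g\phi_3(\xi)v=-2$, and let $d=0$. By continuity,
at the points of $\Cb$ near $\xi$, the feedback $u=v/\phi_3$ satisfies
\eqref{eq:cond} and gives
\[
\dot\phi_3\le-1/\phi_3,\qquad \|\dot x\|\le C/\phi_3\le-C\dot\phi_3
\]
for some constant $C>0$. Since \eqref{eq:cond} is affine in $u$, blending this
feedback with $u^0$ by a smooth cutoff gives a smooth feedback that satisfies
\eqref{eq:cond} on all of $\Cb$ and equals $v/\phi_3$ near $\xi$.

Start from $\xi$ with $x_4$ increased by a small $\delta>0$. This point lies in
$\Cb$ and has $\phi_3=\delta$. By the second inequality, the trajectory travels
a distance of at most $C\delta$ while it is in $\Cb$, so it remains near $\xi$.
By the first, $\phi_3^2$ decreases at rate at least $2$. The trajectory thus
reaches the boundary of $\Cb$ no later than $t=\delta^2/2$, and $\Cb$ is not
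forward invariant.

%======================
\section{Conclusion}
%======================
The set certified by an rDRCBF is described by $m$ inequalities, but only the
last can become an equality on its boundary. Under the smoothness and relative
degree conditions of the original proof, invariance on the interval of
existence therefore follows from one scalar inequality. Estimates at the other
levels are useful for a different purpose: with squared compensation terms,
they give a safety margin that requires no bound on the state.

\end{document}
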